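# Can Depth or Width Replace Computational Graphs?

Claude

*Autonomous unpublished manuscript*

## Abstract

A localized MIMO graph convolution (LMGC) passes messages along several computational graphs with feature-dependent edge weights. Attention heads are the best-known example. One graph already matches the Weisfeiler-Leman test, which leaves open whether further graphs offer anything that a deeper or wider network could not. We prove that they do. Any network built from standard operations that computes a message-passing layer on all trees can be reduced, on every finite feature set, to one layer with the same total number of graphs and the same total width. The reduction also has an approximate form. It follows that general messages with $c$ channels require exactly $c$ graphs, counted over all layers, unless the total width is proportional to the number of possible features. We also give an explicit exponential separation between $K$ and $K-1$ graphs, and show that no finite depth or width reproduces $K$ softmax heads with fewer heads. Computing $K$ tanh gates of the original LMGC with $H\le K/3$ graphs takes total width $\Theta(H2^{K/H})$.

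## 1 Introduction

Roth and Liebig [2025] derived the graph convolution for multi-channel signals and observed that it acts on many computational graphs at once. Their localized version, the LMGC, keeps $K$ such graphs. Each assigns one scalar to every edge, computed from the states of its two endpoints. The framework ranges from the GCN, through multi-head attention, to layers with a separate gate for every channel.

The number $K$ is its main design choice, since every graph costs an evaluation on every edge. Existing theory says little about this choice. Roth and Liebig prove injectivity on multisets for $K\ge1$ and pairwise linear independence for $K\ge2$. These results do not distinguish two graphs from a hundred. They also concern a single linear layer, so a deep nonlinear network with few graphs might recover everything that many graphs provide.

We show that it cannot. Our lower bounds allow any depth, edge-weight and update networks of any size, and exact real arithmetic. The results are the following.

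- Depth is worth no more than width for computing a message-passing layer. A deep network reduces to one layer with the same total number of graphs and the same total width (Section 3).
- Universality for messages with $c$ channels takes exactly $c$ graphs. With fewer, almost every sign-valued message function on $b$-bit features needs total width $\Omega(2^b)$. At width $2^b$, plain sum aggregation already suffices (Section 4).
- The hierarchy in $K$ is strict for concrete layers, including softmax attention. For the instantiation of Roth and Liebig, we determine the trade-off between graphs and width up to a constant factor (Section 4).

## 2 Preliminaries

Graphs are finite, undirected and unweighted. Node $i$ has neighbors $N_i\neq\emptyset$ and a feature $x_i\in\mathcal F\subseteq\mathbb R^d$. A *message function* $\psi:\mathcal F\times\mathcal F\to\mathbb R^c$ defines the message-passing layer [Gilmer et al., 2017]

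$$T_\psi(i)=\sum_{j\in N_i}\psi(x_i,x_j).$$

An LMGC with $K$ computational graphs is the case

$$\psi(x,y)=\sum_{k=1}^K\alpha_k(x,y)\,W_k\,y, \tag{1}$$

where the $\alpha_k$ are scalar functions and $W_k\in\mathbb R^{c\times d}$.

### 2.1 Deep Networks

We call a map or set *tame* if it is definable in a fixed o-minimal expansion of the real field. This covers every map built from finitely many arithmetic operations, comparisons, real constants, and evaluations of $\exp$, $\log$ and $\operatorname{erf}$ [Wilkie, 1999]. It therefore covers MLPs of any size with ReLU, tanh, GELU or threshold activations, as well as softmax and layer normalization.

We use two standard facts [van den Dries, 1998]. Tameness is preserved by composition and by forming sets through finitely many inequalities. A tame set is Borel and meets every axis-parallel line in a uniformly bounded number of intervals, where points count as intervals.

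**Definition 1.** A *network* of depth $L$ starts from $h_i^0=x_i$ and computes

$$z_i^{\ell,k}=\sum_{j\in N_i}\alpha_{\ell,k}(h_i^{\ell-1},h_j^{\ell-1})\,v_\ell(h_j^{\ell-1}),\qquad k=0,\dots,K_\ell,$$

$$h_i^\ell=\Phi_\ell\big(h_i^{\ell-1},z_i^{\ell,0},\dots,z_i^{\ell,K_\ell}\big).$$

All maps are tame, the $\alpha_{\ell,k}$ are scalar, $\alpha_{\ell,0}=1$, and $v_\ell$ takes values in $\mathbb R^{w_\ell}$. The first coordinate of $v_1$ is the constant $1$. The *number of graphs* and the *total width* are

$$H=\sum_\ell K_\ell,\qquad w=\sum_\ell w_\ell .$$

The plain sum $z^{\ell,0}$ does not count towards $H$, and the dimension of the states is unrestricted. Both conventions strengthen our lower bounds.

**Example 1 (LMGC).** Take $v_\ell(h)=(1,h)$ and let $\Phi_\ell$ apply the matrices $W_k$ and an activation. Then $L$ layers with $K$ graphs and $d$ channels give $H=KL$ and $w=L(d+1)$. Residual connections and jumping knowledge change neither number.

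**Example 2 (Attention).** Let $\alpha_{\ell,k}$ be the exponential of a score, and let $\Phi_\ell$ divide $z^{\ell,k}$ by its first coordinate. This gives GAT, GATv2 and dot-product attention over neighborhoods. Here $H$ is the total number of heads.

**Example 3 (GCN and GIN).** These have $H=0$. Degrees are available after one layer, and degree factors can be moved into $v_\ell$ and $\Phi_\ell$.

A network *has errors* $\varepsilon_1,\dots,\varepsilon_c$ *for* $\psi$ if

$$\big|h^L_{i,t}-T_\psi(i)_t\big|\le\varepsilon_t\,|N_i| \tag{2}$$

for every channel $t$ and every node of every tree with features in $\mathcal F$. It is *exact* if all $\varepsilon_t$ are zero. For $\pm1$-valued messages, the output zero has error $1$ in each channel.

We also consider *averaging networks*. These use means in place of sums, and their maps are continuous but not necessarily tame. The update need only be defined on convex combinations of the averaged vectors, so softmax attention is included. Their errors are defined by $|h^L_{i,t}-T_\psi(i)_t/|N_i||\le\varepsilon_t$.

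## 3 Reducing Deep Networks to One Layer

**Definition 2.** A function $\psi:\mathcal X\times\mathcal Y\to\mathbb R^c$ has an *$(H,w)$-factorization* if

$$\psi(x,y)=\sum_{s=0}^H a_s(x,y)\,M_s(x)\,v(y). \tag{3}$$

Here $a_0=1$, the other $a_s$ are arbitrary scalar functions, $M_s(x)\in\mathbb R^{c\times w}$, and $v(y)\in\mathbb R^w$ has first coordinate $1$.

A factorization is an LMGC in which the sender may encode its feature and the receiver may choose the transformations. On a finite feature set, it is a network of depth one. Our main theorem shows that deeper networks achieve nothing more.

**Theorem 1 (Reduction to one layer).** *Suppose a network of any depth, with $H$ graphs and total width $w$, has errors $\varepsilon_1,\dots,\varepsilon_c$ for $\psi$. Let $\mathcal X,\mathcal Y\subseteq\mathcal F$ be finite and let $\delta>0$.*

*(a) Some $\tilde\psi$ with an $(H,w)$-factorization on $\mathcal X\times\mathcal Y$ satisfies, for all $x\in\mathcal X$ and all $t$,*

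$$\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}\big|\psi_t(x,y)-\tilde\psi_t(x,y)\big|\le\varepsilon_t+\delta .$$

*(b) If the network is exact, then $\psi$ itself has an $(H,w)$-factorization on $\mathcal X\times\mathcal Y$.*

*(c) For an averaging network, some $\tilde\psi$ with an $(H,w)$-factorization satisfies*

$$\max_{x,y,t}\big|\psi_t(x,y)-\tilde\psi_t(x,y)\big|\le\varepsilon_1+\dots+\varepsilon_c+\delta .$$

All proofs are in Appendix A. For finite $\mathcal F$, part (b) is a characterization: a layer is computable with budget $(H,w)$ at some depth if and only if it is computable with that budget at depth one.

Depth might seem to offer a shortcut. A node could send its feature to its neighbors, let them evaluate $\psi$, and collect the results by a plain sum. This works at the center of a star. We use trees in which every sender serves receivers of all types, so that one encoding $v(y)$ must suit them all. The neighbor counts of these trees split into affine spaces on which all hidden states of all layers are constant. The target must be almost constant on such a space too, and linear duality then gives (3).

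**Role of the assumptions.** Parts (a) and (b) fail without tameness. For $\pm1$-valued messages and distinct primes $p_t$, the single coefficient $\sum_t\sqrt{p_t}\,\psi_t$ encodes all $c$ sums in one real number, which an arbitrary update could decode. At bounded degree a finite table decodes it. So it is also essential that one network serves all degrees, as is usual in the study of uniform expressivity.

## 4 How Many Computational Graphs Are Needed?

**Universality.** The MIMO graph convolution can map a generic signal to any output [Roth and Liebig, 2025, Proposition 1]. For a local layer that is used across graphs, the corresponding property is to realize every message function.

For this, $c$ graphs suffice: take $\alpha_t=\psi_t$ and $v=1$. The graphs may be spread over the layers in any way. If the features have a constant coordinate, this is an LMGC of the form (1) with $W_ty=e_t$. No graph can be saved.

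**Theorem 2 (Universality takes $c$ graphs).** *There is an absolute constant $C$ with the following property. For all $0\le H<c$ and $\delta>0$ there is $\kappa>0$ such that, if $|\mathcal F|=n$, then all but a fraction $e^{-\kappa n^2}$ of the functions $\psi:\mathcal F^2\to\{\pm1\}^c$ satisfy this bound: every network with $H$ graphs and total width $w\le\kappa n$ has*

$$\varepsilon_1+\dots+\varepsilon_c\ \ge\ \max\big\{1,\ c-C\sqrt{cH}\big\}-\delta .$$

The width bound is optimal up to the constant, since one-hot encoding is exact with $H=0$ and $w=n$. For $H=c-1$ the error bound is optimal as well, since ignoring one channel gives total error $1$. For $H\ll c$, the average channel is hardly approximated better than by the output zero.

**An explicit separation.** A typical message function has no short description. The next one does. Let the features be $(1,x)$ with $x\in\{0,1\}^b$, put $y_r=0$ for $r>b$, and set

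$$\psi_t(x,y)=(-1)^{\sum_r x_r\,y_{r+t-1}},\qquad t=1,\dots,K. \tag{4}$$

This is an LMGC with $K$ graphs. Each coefficient is a ReLU network with two hidden layers and $O(b)$ neurons.

**Theorem 3 (Exponential hierarchy).** *Let $H<K$, and suppose all errors for (4) are at most $\varepsilon>0$.*

*(a) Every averaging network with $\varepsilon\le1/(2K^{3/2})$ has $w\ge\frac16\,2^{b/(2K)}$.*

*(b) Every network has $w\ge\frac16\min\{2^b,\ 1/(4\varepsilon\sqrt K)\}^{1/(2K)}$.*

**Attention heads.** For features in $[0,1]^K$, consider dot-product attention with $K$ heads of dimension one:

$$\operatorname{Att}(i)_t=\frac{\sum_{j\in N_i}e^{x_{i,t}x_{j,t}}\,x_{j,t}}{\sum_{j\in N_i}e^{x_{i,t}x_{j,t}}},\qquad t=1,\dots,K .$$

**Theorem 4 (No head can be removed).** *For all $K$ and $w$ there is $\varepsilon>0$ such that every network with fewer than $K$ graphs and total width at most $w$ satisfies $\|h_i^L-\operatorname{Att}(i)\|_\infty>\varepsilon$ at some node of some tree. In particular, no network with fewer than $K$ graphs computes this layer.*

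The dependence of $\varepsilon$ on $w$ is necessary, because truncated Taylor series approximate this layer with $H=0$ as the width grows.

**The instantiation of Roth and Liebig.** Their coefficients apply tanh to a linear function of the LeakyReLU images of all $W_kx_i$ and $W_kx_j$. Take features $(1,x)$ with $x\in[0,1]^K$, and let $W_k(1,x)=(e_k,x_k)\in\mathbb R^{K+1}$. For suitable linear functions, the first $K$ output channels are then

$$\sum_{j\in N_i}\tanh(x_{i,t}+x_{j,t}),\qquad t=1,\dots,K. \tag{5}$$

Unlike attention heads, these gates can be merged, at a cost that we determine.

**Theorem 5 (Trade-off for tanh gates).** *Let $1\le H\le K$. One layer with $H$ graphs and width $H2^{\lceil K/H\rceil}$ computes (5) exactly. Every exact network with $H$ graphs, of any depth, satisfies*

$$\binom{w+H-1}{H}\ \ge\ 2^{K-H}.$$

*For $H\le K/3$, the least total width is therefore $\Theta(H2^{K/H})$.*

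For example, computing $64$ gates with four graphs needs a total width above $70{,}000$.

## 5 Related Work

**Multiple computational graphs.** Roth et al. [2024], Roth and Liebig [2025] and Roth [2026] motivate multiple graphs by rank collapse and shared component amplification. They give conditions under which one layer produces distinct or linearly independent representations. Our results concern which functions a deep network can compute, and they separate every $K$ from $K-1$.

**Expressivity of message passing.** Plain sums already attain the Weisfeiler-Leman bound [Xu et al., 2019], so distinguishing power cannot detect $K$. Rosenbluth et al. [2023] compare aggregations by requiring one network to work on graphs of all sizes. We adopt this setting, together with their idea of studying the output as a function of neighbor counts. The closest result we know is that of Grohe and Rosenbluth [2024]. They show that, with sum aggregation, messages that depend on both endpoints are uniformly more expressive than messages that depend only on the sender. In our terms, this separates $H=0$ from unrestricted $H$. We establish the hierarchy between these extremes and its cost in width.

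**Attention heads.** Sanford et al. [2023] and, for multi-layer decoders, Chen et al. [2024] bound the product of heads, dimension and precision. Such bounds do not separate heads from width. Amsel et al. [2024] and Yu et al. [2025] prove lower bounds on the rank and number of heads in one attention layer. Our bounds hold at every depth and for general score functions. They use attention over graph neighborhoods and make no claim about transformers on complete graphs.

**Proof techniques.** Showing that adaptive linear measurements are no better than fixed ones is a classical theme of information-based complexity [Bakhvalov, 1971; Novak, 1996]. Here the measurements at different nodes interact, and the inputs are positive integers. We pass from integers to volumes by the argument of Davenport [1951]. The counting in Theorem 2 follows Alon et al. [1985], and Theorem 3 extends the sign-rank argument of Forster [2002] to vectors. Transcendence degree is a standard tool of algebraic complexity [Bürgisser et al., 1997]. Merging gates through a common denominator is in the spirit of Beigel et al. [1995].

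## 6 Conclusion

The number of computational graphs is a resource separate from depth and width. For computing a message-passing layer on a finite feature set, only the total number of graphs and the total width matter. One missing graph can cost exponential width or make exact computation impossible. This supports the emphasis that Roth and Liebig place on multiple graphs, also for deep nonlinear networks.

Our bounds use trees of large degree and do not cover global readouts. The error in Theorem 4 is not quantified, and Theorem 5 concerns exact computation. Sharp versions for bounded degree and bounded precision remain open.

## A Mathematical Details

### A.1 Proofs for Section 3

Fix a network and finite sets $\mathcal X,\mathcal Y$. Let $m=(m_{xy})$ be a matrix of positive integers with rows $m_x$. Consider a tree of *receivers* and *senders* with two properties:

- A receiver with feature $x\in\mathcal X$ is adjacent to exactly $m_{xy}$ senders with feature $y$, for each $y\in\mathcal Y$.
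- A sender is adjacent to exactly one receiver with feature $x$, for each $x\in\mathcal X$.

Such a tree is grown from a root by giving each node the neighbors it still lacks. Cutting it off at distance $L$ from a receiver changes neither that receiver's neighborhood nor its output. The error bounds therefore apply to every receiver.

The state of a node depends only on its role and its feature. Write $p_x^\ell$ for receivers and $q_y^\ell$ for senders. Then $p^0_x=x$, $q^0_y=y$, and

$$
\begin{aligned}
p_x^\ell&=\Phi_\ell\Big(p_x^{\ell-1},\Big(\sum_y m_{xy}\,\alpha_{\ell,k}(p_x^{\ell-1},q_y^{\ell-1})\,v_\ell(q_y^{\ell-1})\Big)_k\Big),\\
q_y^\ell&=\Phi_\ell\Big(q_y^{\ell-1},\Big(\sum_x \alpha_{\ell,k}(q_y^{\ell-1},p_x^{\ell-1})\,v_\ell(p_x^{\ell-1})\Big)_k\Big).
\end{aligned}\tag{6}
$$

We use (6) to define the states for all real $m\in\mathbb R^D$, where $D=|\mathcal X||\mathcal Y|$. They are tame functions of $m$.

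Let $U_x^\ell(m)\subseteq\mathbb R^{\mathcal Y}$ be spanned by the coordinates of the maps

$$y\mapsto\alpha_{r,k}(p_x^{r-1},q_y^{r-1})\,v_r(q_y^{r-1}),\qquad 1\le r\le\ell,\quad 0\le k\le K_r. \tag{7}$$

Write $U_x(m)=U_x^L(m)$. This space contains the constants.

For fixed $m$, any $\tilde\psi$ with $\tilde\psi_t(x,\cdot)\in U_x(m)$ for all $x$ and $t$ has an $(H,w)$-factorization. To see this, let $v(y)$ concatenate the vectors $v_r(q_y^{r-1})$, and let $a_1,\dots,a_H$ be the coefficients in (7) with $k\ge1$. It remains to find an $m$ for which all the spaces $U_x(m)$ approximate $\psi$.

Define the affine spaces

$$P_\ell(m)=\{m' : m'_x-m_x\perp U_x^\ell(m)\text{ for all }x\},\qquad P_0(m)=\mathbb R^D .$$

**Lemma 1.** *The states of layers $0,\dots,\ell$ are constant on $P_\ell(m)$. For $\ell<L$, the spaces $P_{\ell+1}(m')$ with $m'\in P_\ell(m)$ are parallel and partition $P_\ell(m)$.*

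*Proof.* Let $m'\in P_\ell(m)$, and suppose the states at $m$ and $m'$ agree up to layer $r-1<\ell$. The senders agree at layer $r$, since their update does not involve $m$. The receivers agree because $m'_x-m_x$ is orthogonal to the functions (7). This proves the first claim by induction. It follows that $U_x^{\ell+1}(m')=U_x^{\ell+1}(m)\supseteq U_x^\ell(m)$, which proves the second. ∎

These affine spaces need not contain integer points, and only integer points correspond to trees. The next lemma closes this gap.

**Lemma 2.** *Let $B\subseteq(0,\infty)^D$ be a tame set without integer points, and call the points of $(0,\infty)^D\setminus B$ good. For $0<\delta<1/3$ there is an $m$ such that $P_L(m)$ contains a good point and the following holds. Suppose $x\in\mathcal X$, $f\in\mathbb R^{\mathcal Y}$, $\beta\in\mathbb R$ and $\varepsilon\ge0$ satisfy*

$$|\langle m'_x,f\rangle-\beta|\le\varepsilon\,\langle m'_x,\mathbf 1\rangle\qquad\text{for all good }m'\in P_L(m).$$

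*Then*

$$\frac{\operatorname{dist}_{\ell_1}(f,U_x(m))}{|\mathcal Y|}\le\frac{(1+\delta)\varepsilon+\delta\|f\|_\infty}{1-3\delta}.$$

*If $\varepsilon=0$, then $f\in U_x(m)$.*

*Proof.* **The bad set is small.** Let $\tau$ be a large integer and $Q=(0,2\tau)^D$. Every axis-parallel line meets $B\cap Q$ in at most $C_B$ intervals, with $C_B$ independent of $\tau$. On such a line, length and number of integers differ by at most $C_B$. Replace Lebesgue measure by counting measure on the integers, one coordinate at a time. Each replacement changes the measure of $B\cap Q$ by at most $C_B(2\tau)^{D-1}$, and the final count is zero. Measuring lengths in units of $\tau$, we obtain $\operatorname{vol}(B\cap Q)=O(1/\tau)$.

**It stays small on a central affine space.** Measure volume on each affine space in its own dimension and in units of $\tau$, using counting measure in dimension zero. Let $\gamma>0$ be the least volume of a ball of radius $\delta\tau/L$ in dimensions $0,\dots,D$. It does not depend on $\tau$.

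Start with $m^0=\tau\mathbf 1$. By Lemma 1, the space $P_\ell(m^\ell)$ is partitioned into parallel slices $P_{\ell+1}(m^\ell+u)$, with $u$ ranging over the directions in $P_\ell(m^\ell)$ orthogonal to the slices. By Fubini's theorem, some $u$ with $\|u\|_2\le\delta\tau/L$ satisfies

$$\operatorname{vol}\big(B\cap Q\cap P_{\ell+1}(m^\ell+u)\big)\le\gamma^{-1}\operatorname{vol}\big(B\cap Q\cap P_\ell(m^\ell)\big).$$

Put $m^{\ell+1}=m^\ell+u$ and finally $m=m^L$. Then $\|m-\tau\mathbf 1\|_2\le\delta\tau$. For large $\tau$, the set $B\cap Q\cap P_L(m)$ has volume less than $\gamma$. Hence every ball of radius $\delta\tau$ in $P_L(m)$ that lies in $Q$ contains good points of positive total volume.

**Duality.** Choose $g\perp U_x(m)$ with $\|g\|_\infty\le1$ and $\langle g,f\rangle=\operatorname{dist}_{\ell_1}(f,U_x(m))$. Add $\pm(1-3\delta)\tau g$ to row $x$ of $m$. Both resulting points lie in $P_L(m)$, and the balls of radius $\delta\tau$ around them lie in $Q$. Pick good points $m^\pm\in P_L(m)$ in these balls. Since $\mathbf 1\in U_x(m)$,

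$$\langle m_x^\pm,\mathbf 1\rangle=\langle m_x,\mathbf 1\rangle\le(1+\delta)\tau|\mathcal Y|.$$

Therefore

$$2(1-3\delta)\tau\langle g,f\rangle-2\delta\tau|\mathcal Y|\,\|f\|_\infty\le\langle m_x^+-m_x^-,f\rangle\le2\varepsilon(1+\delta)\tau|\mathcal Y|,$$

which is the stated bound.

If $\varepsilon=0$, the affine function $m'\mapsto\langle m'_x,f\rangle$ is constant on a subset of $P_L(m)$ of positive volume, and hence on all of $P_L(m)$. Thus $f\in U_x(m)^{\perp\perp}=U_x(m)$. ∎

#### Proof of Theorem 1

**(a) and (b).** Let $B$ consist of the positive $m$ for which

$$|p^L_{x,t}(m)-\langle m_x,\psi_t(x,\cdot)\rangle|>\varepsilon_t\langle m_x,\mathbf 1\rangle$$

for some $x$ and $t$. This set is tame, and by (2) it has no integer point. Take $m$ from Lemma 2. The outputs are constant on $P_L(m)$ by Lemma 1. So the conclusion of Lemma 2 applies, for all $x$ and $t$, with $f=\psi_t(x,\cdot)$ and $\beta=p^L_{x,t}(m)$. Choosing the parameter $\delta$ of the lemma small enough gives (a). Its last statement gives (b).

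**(c).** For an averaging network, the rows $m_x$ in (6) are probability vectors and the senders' sums are divided by $|\mathcal X|$. The proof of Lemma 1 shows that two such matrices $m$ and $m'\in P_L(m)$ give the same states. Positive rational rows come from trees. By continuity,

$$|p^L_{x,t}(m)-\langle m_x,\psi_t(x,\cdot)\rangle|\le\varepsilon_t \tag{8}$$

holds whenever all rows are probability vectors. Let $G_x(m)$ be the matrix whose rows are the functions (7). It is continuous in $m$.

Let $\mathcal S$ be the compact convex set of pairs $(m,\nu)$ in which each $m_x$ is a probability vector and the vectors $\nu_{x,t}\in\mathbb R^{\mathcal Y}$ satisfy $\sum_t|\nu_{x,t}(y)|\le m_{xy}$. Fix $R>0$. Assign to $(m,\nu)$ the set of $(m',\nu')\in\mathcal S$ that maximize, for every $x$,

$$J_x(m,\nu')=\sum_t\Big(\langle\nu'_{x,t},\psi_t(x,\cdot)\rangle-R\,\|G_x(m)\nu'_{x,t}\|_2\Big).$$

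The constraints for different $x$ are independent, and $J_x$ is continuous and concave in $\nu'$. So this correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $(m^R,\nu^R)$.

Every $\nu'_x$ with $\sum_{t,y}|\nu'_{x,t}(y)|\le1$ is feasible for some $m'_x$. The minimax theorem therefore yields

$$J_x(m^R,\nu^R)=\min_{\|\lambda_1\|_2,\dots,\|\lambda_c\|_2\le R}\ \max_{t,y}\big|\psi_t(x,y)-(G_x(m^R)^\top\lambda_t)(y)\big|. \tag{9}$$

This value is nonnegative, so $\|G_x(m^R)\nu^R_{x,t}\|_2\le\|\psi\|_\infty/R$, with the norm of $\psi$ taken on $\mathcal X\times\mathcal Y$.

Let $R\to\infty$ along a subsequence on which $(m^R,\nu^R)\to(m,\nu)$. Then $\nu_{x,t}\perp U_x(m)$. In particular $\nu_{x,t}$ sums to zero, so $m_x\pm\nu_{x,t}$ are probability vectors. Substituting either for row $x$ leaves the outputs unchanged. By (8), $\langle\nu_{x,t},\psi_t(x,\cdot)\rangle\le\varepsilon_t$. Hence $\limsup J_x(m^R,\nu^R)\le\sum_t\varepsilon_t$ for every $x$. For a large $R$ in the subsequence, (9) provides $\tilde\psi$. ∎

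### A.2 Proofs for Section 4

Padding with zeros increases $H$ or $w$ in a factorization. We use this without further comment.

#### Proof of Theorem 2

Put $\theta=\max\{1,c-C\sqrt{cH}\}$. For $Z=(z_0,\dots,z_H)\in\mathbb R^{c\times(H+1)}$ and $\sigma\in\{\pm1\}^c$, let

$$\Pi(Z)=z_0+\operatorname{span}(z_1,\dots,z_H),\qquad \rho(Z,\sigma)=\min\{2c,\ \operatorname{dist}_{\ell_1}(\sigma,\Pi(Z))\}.$$

We first show that $\mathbb E_\sigma\,\rho(Z,\sigma)\ge\theta$ for uniform $\sigma$.

Since $H<c$, the space $\Pi(Z)$ lies in a hyperplane $\{z:\langle\nu,z\rangle=\beta\}$ with $\|\nu\|_\infty=\nu_t=1$ for some $t$. The distance from $\sigma$ is at least $|\langle\nu,\sigma\rangle-\beta|$. Flipping $\sigma_t$ changes $\langle\nu,\sigma\rangle$ by $2$, so the two values of $\rho$ sum to at least $2$. Thus $\mathbb E\rho\ge1$.

Next, let $\bar z$ denote $z$ clipped to $[-1,1]^c$. Then $\rho(Z,\sigma)\ge c-\sup_{z\in\Pi(Z)}\langle\sigma,\bar z\rangle$. The clipped vectors, viewed as functions on $c$ points, have pseudo-dimension at most $H$. For any class of $[-1,1]$-valued functions with this property, $\mathbb E\sup\langle\sigma,\bar z\rangle\le C\sqrt{cH}$ [van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8]. This proves the claim.

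Let $\rho'$ be $\rho$ rounded down to a multiple of $\delta/2$. It is semialgebraic and takes finitely many values. By the Tarski–Seidenberg theorem, the function $\rho'(Z,\cdot)$ is determined by the signs of finitely many polynomials in $Z$. These depend only on $c$, $H$ and $\delta$.

Let $w=\lfloor\kappa n\rfloor$, which we may assume positive. For a factorization (3), the matrices $Z(x,y)=(M_s(x)v(y))_s$ are quadratic in $P=(c(H+1)+1)wn$ real parameters. They do not involve the coefficients $a_s$. By Warren's bound, $S\ge P$ polynomials of degree at most $k$ in $P$ variables have at most $(8ekS/P)^P$ sign patterns [Alon, 1995]. Here $S=O(n^2)$ and $k=O(1)$. So there are at most

$$\exp\big(O(\kappa\log(1/\kappa))\,n^2\big)$$

different arrays of functions $(\rho'(Z(x,y),\cdot))_{x,y}$.

Fix one array and draw $\psi$ uniformly. By Hoeffding's inequality, the mean of $\rho'(Z(x,y),\psi(x,y))$ over all pairs is below $\theta-\delta$ with probability at most $\exp(-\delta^2n^2/(8c^2))$. For small $\kappa$, a union bound over the arrays leaves failure probability at most $e^{-\kappa n^2}$.

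Every factorized $\tilde\psi$ has $\tilde\psi(x,y)\in\Pi(Z(x,y))$. Outside the failure event, its mean $\ell_1$ error is therefore at least $\theta-\delta$. Theorem 1(a), with its slack tending to zero, completes the proof. ∎

#### Proof of Theorem 3

We first prove the following claim. *If $\tilde\psi$ has a $(K-1,w)$-factorization and differs from (4) by less than $1/\sqrt{2K}$ in every entry, then $w\ge\frac16 2^{b/(2K)}$.*

Let $n=2^b$ and $R=w^K$. We may assume $R<n$. Add a coordinate $\psi_0=\tilde\psi_0=1$. The vector $\tilde\psi(x,y)\in\mathbb R^{K+1}$ lies in the span of the $K$ vectors

$$(1,M_0(x)v(y)),\qquad (0,M_s(x)v(y))\quad(1\le s<K).$$

All of these are linear in $v(y)$, whose first coordinate is $1$. After a small perturbation of the $M_s(x)$, they are linearly independent for every pair $(x,y)$, and the strict error bound still holds.

Their signed maximal minors form a nonzero vector $\nu(x,y)\perp\tilde\psi(x,y)$. Each minor is a form of degree $K$ in $v(y)$. So $\nu_t(x,y)=\langle p_t(x),q(y)\rangle$ with $q(y)=v(y)^{\otimes K}\in\mathbb R^R$. By Cauchy–Schwarz,

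$$\langle\nu(x,y),\psi(x,y)\rangle^2<\tfrac12\|\nu(x,y)\|_2^2 . \tag{10}$$

As (10) is strict, we may perturb the $q(y)$ so that any $R$ of them are independent. Forster [2002] proved that such vectors can be mapped, by one invertible linear map and individual rescalings, to unit vectors with $\sum_yq(y)q(y)^\top=(n/R)I$. Apply the inverse transpose to the $p_t(x)$, and rescale so that $\sum_t\|p_t(x)\|^2=1$ for each $x$. This preserves (10) and gives $\sum_{x,y}\|\nu(x,y)\|^2=n^2/R$.

For $s<t$, we have $\psi_s\psi_t=(-1)^{x^\top Ay}$ for a matrix $A$ over $\mathbb F_2$. With $S$ the nilpotent shift, $A=S^{t-1}$ if $s=0$, and $A=S^{s-1}(I+S^{t-s})$ otherwise. Its rank is at least $b-K$. The sign matrix $\psi_s\psi_t$ thus has spectral norm $n2^{-\operatorname{rank}(A)/2}\le\Lambda:=n2^{-(b-K)/2}$.

Expand (10), sum over all pairs, and use $\nu_s\nu_t=\langle p_s\otimes p_t,\,q\otimes q\rangle$:

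$$\frac{n^2}{2R}<\sum_{s\ne t}\Big|\sum_{x,y}\nu_s\nu_t\psi_s\psi_t\Big|\le\Lambda\sqrt n\sum_{s\ne t}\Big(\sum_x\|p_s(x)\|^2\|p_t(x)\|^2\Big)^{1/2}\le(K+1)\Lambda n .$$

Hence $w^K>2^{(b-K)/2}/(2K+2)$. The claim follows because $\sqrt2\,(2K+2)^{1/K}<6$.

Part (a) follows from Theorem 1(c), since $K\varepsilon<1/\sqrt{2K}$.

For (b), take the largest $b'\le b$ with $2^{b'}\le1/(2\varepsilon\sqrt K)$. If there is no such $b'\ge1$, the statement is trivial. Restrict to features supported on the first $b'$ bits. Theorem 1(a) gives a factorization whose entrywise error is at most $2^{b'}(\varepsilon+\delta)$, which is below $1/\sqrt{2K}$ for small $\delta$. Apply the claim with $b'$, and note that $2^{b'}\ge\min\{2^b,1/(4\varepsilon\sqrt K)\}$. ∎

#### Proof of Theorem 4

Fix $n>(K^2+1)w+2K$. Choose sets $\mathcal X,\mathcal Y$ of $n$ points each, whose coordinates are $1/\sqrt p$ for $2Kn$ distinct primes $p$. The $Kn^2$ products $x_ty_t$ are rational multiples of square roots of distinct squarefree integers, so they are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, the numbers $e^{x_ty_t}$ are algebraically independent.

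Suppose that for every $\varepsilon>0$ some network with fewer than $K$ graphs and total width at most $w$ is within $\varepsilon$ of $\operatorname{Att}$ on all trees. Let $B$ be the set of positive $m$ for which some $p^L_{x,t}(m)$ differs by more than $\varepsilon$ from

$$\frac{\sum_ym_{xy}e^{x_ty_t}y_t}{\sum_ym_{xy}e^{x_ty_t}} .$$

This set is tame and has no integer point. Take $m$ from Lemma 2, and let $o_t(x)$ be the constant output on $P_L(m)$. Since this space contains a good point, $o_t(x)\in[-\varepsilon,1+\varepsilon]$. Define

$$\psi_t(x,y)=e^{x_ty_t}\,(y_t-o_t(x)).$$

At every good $m'\in P_L(m)$, we have $|\langle m'_x,\psi_t(x,\cdot)\rangle|\le e\,\varepsilon\,\langle m'_x,\mathbf 1\rangle$. By Lemma 2, $\psi$ is within $O(n(\varepsilon+\delta))$ of a table with a $(K-1,w)$-factorization. Let $\varepsilon,\delta\to0$ along a subsequence on which $o\to o^*$. The limit $\psi^*$ lies in the closure of the set of factorized tables.

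That set is contained in the image of a polynomial map with integer coefficients in

$$P=(K-1)n^2+(K^2+1)wn$$

variables. Any $P+1$ coordinates of this map satisfy a nonzero polynomial relation over $\mathbb Q$, and the relation persists on the closure. So the entries of $\psi^*$ have transcendence degree at most $P$.

Adjoin the $Kn$ numbers $o_t^*(x)$ and the algebraic numbers $y_t$. The resulting field contains $e^{x_ty_t}$ unless $y_t=o_t^*(x)$. For each pair $(x,t)$, this exception occurs for at most one $y$. Thus $Kn^2-Kn\le P+Kn$, which contradicts the choice of $n$. ∎

#### Proof of Theorem 5

Substitute $\xi_t=e^{-2x_t}$ and $\eta_t=-e^{2y_t}$. Then

$$\tanh(x_t+y_t)=1-\frac{2\xi_t}{\xi_t-\eta_t}.$$

**Upper bound.** Split the channels into $H$ groups of size at most $\lceil K/H\rceil$. For a group $G$, use the coefficient $\alpha_G=\prod_{s\in G}(\xi_s-\eta_s)^{-1}$, and include in $v$ all multilinear monomials in $(\eta_s)_{s\in G}$. For $t\in G$,

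$$\frac1{\xi_t-\eta_t}=\alpha_G\prod_{s\in G\setminus\{t\}}(\xi_s-\eta_s).$$

The product is a linear function of $v$ with coefficients that depend only on $\xi$. This gives the required layer.

**Lower bound.** By Theorem 1(b), and since $v$ has a constant coordinate, the equations

$$\frac1{\xi_t-\eta_t}=\big(M_0(\xi)v(\eta)\big)_t+\sum_{s=1}^Ha_s(\xi,\eta)\big(M_s(\xi)v(\eta)\big)_t \tag{11}$$

are solvable on every finite set of pairs $(\xi,\eta)$. View them as polynomial equations whose unknowns are all the values of $a_s$, $M_s$ and $v$. Every finite subsystem is solvable, so they generate a proper ideal. They therefore have a common solution over some algebraically closed field $\mathbb K\supseteq\mathbb R$.

The points $\xi$ fill a real box, which is Zariski dense in $\mathbb K^K$. So the Zariski closure of the set of points $(\xi,M_0(\xi),\dots,M_H(\xi))$ has an irreducible component $\tilde X$ with dense projection to $\mathbb K^K$. Define $\tilde Y$ in the same way from the points $(\eta,v(\eta))$. The product $\tilde X\times\tilde Y$ is irreducible. The pairs of original points that it contains are dense in it, and (11) holds at each of them.

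Let $r\le H$ be the maximal rank on $\tilde X\times\tilde Y$ of the $K\times H$ matrix $(M_1v,\dots,M_Hv)$. Choose an $r\times r$ minor $g$ that does not vanish identically, and let $S$ be its set of rows. For $r=0$, take $g=1$.

For $t\notin S$, extend this minor by row $t$ and by the column with entries $(\xi_s-\eta_s)^{-1}-(M_0v)_s$. By (11), the extended determinant vanishes on a dense set. Multiplying by $\prod_{s\in S\cup\{t\}}(\xi_s-\eta_s)$ gives a polynomial identity on all of $\tilde X\times\tilde Y$. At points with $\xi_t=\eta_t$, this identity reads

$$g\cdot\prod_{s\in S}(\xi_s-\eta_s)=0 . \tag{12}$$

By irreducibility, the left side of (12) is nonzero on a dense open subset of $\tilde X\times\tilde Y$. By Chevalley's theorem, the projection of this subset contains a dense open set $O\subseteq\mathbb K^{2K}$.

For $T\subseteq\{1,\dots,K\}\setminus S$, let $(\xi^T,\eta^T)$ arise from $(\xi,\eta)$ by swapping $\xi_t$ and $\eta_t$ for all $t\in T$. A finite intersection of dense open sets is nonempty, so we can choose $(\xi,\eta)$ with all these pairs in $O$. Choose lifts $(\tilde\xi^T,\tilde\eta^T)\in\tilde X\times\tilde Y$ at which the left side of (12) is nonzero.

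If $T\ne T'$, then $\xi^T_t=\eta^{T'}_t$ for any $t$ in their symmetric difference. The factors with $s\in S$ are unchanged and nonzero, so (12) gives $g(\tilde\xi^T,\tilde\eta^{T'})=0$. The matrix $\big(g(\tilde\xi^T,\tilde\eta^{T'})\big)_{T,T'}$ is therefore diagonal of rank $2^{K-r}$.

On the other hand, $g$ is a form of degree $r$ in the $w$ coordinates of $v$, with coefficients that depend only on the first argument. Hence

$$2^{K-H}\le2^{K-r}\le\binom{w+r-1}{r}\le\binom{w+H-1}{H}.$$

Finally, $\binom{w+H-1}{H}\le(e(w+H)/H)^H$ gives $w\ge H\big(2^{K/H}/(2e)-1\big)$. For $H\le K/3$, this is $\Omega(H2^{K/H})$. ∎
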